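# A Direct Proof of the Rate Thresholds of SPARCs for Unsourced Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fengler, Jung and Caire determined the sum-rates at which a sparse regression code (SPARC), concatenated with an outer code, is reliable for unsourced random access. With a symbol-by-symbol MAP inner decoder the threshold is the symmetric Shannon capacity $\frac12\log_2(1+K_a\mathsf{SNR})$. With approximate message passing (AMP) it is $\frac12(\log_2e-(E_b/N_0)^{-1})$. Their derivation uses state evolution, the replica symmetric formula and, in the MAP case, an unproven decoupling property. We prove achievability and converse for both thresholds without any of these tools. The MAP threshold follows from a union bound, and the AMP threshold is reached in the first iteration. A single Gaussian integral leads to the proof that further iterations cannot exceed it. The result is unconditional and does not depend on the order in which the numbers of sections and users grow.

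## I. Introduction

In unsourced random access [2], many devices share one codebook, and the receiver only has to find out which messages were sent. Fengler, Jung and Caire [1] combined the coupled compressed sensing scheme of [3] with the SPARCs of [4]. Their main theorem [1, Corollary 2] gives the largest reliable sum-rate of this construction for two inner decoders.

The proof in [1] first sends the number of sections to infinity. It describes AMP by state evolution [5], and the MAP decoder by a vector replica symmetric potential together with a conjecture [1, Claim 1]. The vector potential is then approximated by a scalar one, the scalar one by a binary one, and the minimizers are followed through a second limit.

The same two thresholds appear in binary sparse regression. The shortest derivation of both that we know is due to Reeves, Xu and Zadik [6]. It also starts from the replica symmetric formula and state evolution, and it treats i.i.d. signals without an outer code. Takeuchi [8], [9] studies AMP and its denoiser directly at sublinear sparsity, with a state evolution developed for that regime.

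This paper works with the finite system throughout. Apart from textbook inequalities, it uses only the standard bound on the singular values of a Gaussian matrix. The contributions are the following.

- We obtain the MAP threshold without decoupling. The symbol-wise MAP estimator makes no more symbol errors on average than least squares, and least squares yields to a union bound.
- We show that the first AMP iteration is a threshold test that succeeds at every rate below the AMP threshold.
- We prove the AMP converse without following the iterates. We use only that AMP accesses the coding matrix through matrix-vector products, whose joint likelihood has a closed form.

Several ingredients are borrowed. The union bound follows [4], [2] and [7]. Barron and Joseph [10] showed that thresholding decodes single-user SPARCs with flat power up to the corresponding rate. The error-tolerant outer decoder is that of Andreev, Rybin and Frolov [11]. Conditioning a Gaussian matrix on adaptive products is the technique of [13] and [5]. Controlling the overlap of such products with a signal by a truncated change of measure is the strategy of Simchowitz, El Alaoui and Recht [12] for eigenvector computation. The Appendix adapts the restricted isometry analysis of iterative hard thresholding [14]. We have not seen Theorem 3 or Lemma 2 elsewhere.

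Sections II and III fix the model. Sections IV and V treat the inner and the outer channel, and Section VI combines them into the main result.

## II. Channel Model

Each of $K_a$ users draws an independent uniform $B$-bit message $W_j$ and sends a codeword $\mathbf x_j\in\mathbb R^n$ from a common codebook of average power $\mathsf{SNR}$. The receiver observes
$$\mathbf y=\sum_{j=1}^{K_a}\mathbf x_j+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,\mathbf I),$$
and outputs a list $\mathcal L$ of at most $K_a$ messages. The per-user error probability is $P_e=K_a^{-1}\sum_j\mathbb P(W_j\notin\mathcal L)$. The sum-rate is $S=K_aB/n$. We put
$$\gamma=K_a\mathsf{SNR}=2S\,E_b/N_0,\qquad \sigma^2=1+\gamma .$$
In nats, the two thresholds will be
$$C_{\rm opt}=\tfrac12\ln(1+\gamma),\qquad C_{\rm alg}=\frac{\gamma}{2(1+\gamma)} .$$

## III. Concatenated Coding

An outer code of rate $R_{\rm out}=B/(LJ)$ maps a message to $L$ indices, one in each of $L$ sections of size $M=2^J$. The inner code is a matrix $\mathbf A$ with $n$ rows, $N=LM$ columns $\mathbf a_i$, and i.i.d. $\mathcal N(0,1/n)$ entries. A user sends the sum of its $L$ columns, scaled by $\sqrt{\hat P}$.

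Altogether $k=K_aL$ indices are sent, and we call them *symbols*. If $s_i$ counts the symbols at position $i$, then
$$\mathbf y=\mathbf A\boldsymbol\theta+\mathbf z,\qquad \boldsymbol\theta=\sqrt{\hat P}\,\mathbf s,\qquad \hat P=n\gamma/k .$$

We let $n,L,J,K_a\to\infty$ with $S$ and $\gamma$ fixed and $J=\alpha\log_2K_a$ for some $\alpha>1$, up to integer rounding. The outer rate tends to a positive constant, which the designer chooses. No relation between $L$ and $K_a$ is assumed. Define
$$\lambda=\ln\frac{M}{K_a},\qquad \rho=\lim\frac{k\lambda}{n}=\frac{1-1/\alpha}{R_{\rm out}}\,S\ln2 .\tag{1}$$
Then $\lambda\to\infty$, $N=ke^{\lambda}$, $k=o(n)$ and $\hat P=(\gamma/\rho+o(1))\lambda$.

We condition on the messages being distinct, which changes $P_e$ by at most $K_a^22^{-B}\to0$. As in [1, Sec. III], the outer code is drawn from an ensemble under which the $k$ symbols are independent and uniform in their sections. The outer decoder sees the outer code and the output of the inner decoder.

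We write $o_P$ for $o$ in probability, "w.h.p." for "with probability tending to one", and $\Pi_V$, $\Pi_V^\perp$ for the orthogonal projections onto a subspace $V$ and its complement. Four facts are used repeatedly.

*Collisions are rare.* We have $\mathbb E\sum_is_i(s_i-1)=LK_a(K_a-1)/M\le ke^{-\lambda}$. Hence
$$\|\mathbf s\|^2\ge k,\qquad \mathbb E\sum_{i:\,s_i\ge2}s_i^2\le2ke^{-\lambda},\qquad \mathbb E\|\mathbf y\|^2=n\sigma^2+o(n).\tag{2}$$

*Counting.* For large $\lambda$, the number of $\mathbf v\in\mathbb N_0^N$ with $\|\mathbf v\|_1=d$ is at most
$$e^{\lambda d}\sum_{\mathbf v\in\mathbb N_0^N}e^{-\lambda\|\mathbf v\|_1}=e^{\lambda d}(1-e^{-\lambda})^{-N}\le e^{\lambda d+2k}.\tag{3}$$

*A Gaussian integral.* For $\mathbf b\in\mathbb R^d$, $\nu\ge0$ and standard Gaussian $\mathbf g\in\mathbb R^d$,
$$\mathbb E\,e^{-\|\mathbf b+\sqrt\nu\mathbf g\|^2/2}=(1+\nu)^{-d/2}\,e^{-\|\mathbf b\|^2/(2(1+\nu))}.\tag{4}$$

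*Singular values* [15, Thm. II.13]. If $d\le n$ and $\mathbf G$ is $n\times d$ with i.i.d. $\mathcal N(0,1/n)$ entries, then
$$\mathbb P\big(\text{some singular value of }\mathbf G\text{ is farther than }\sqrt{d/n}+x\text{ from }1\big)\le2e^{-nx^2/2}.\tag{5}$$
For $d=1$ this is the concentration of the norm of a Gaussian vector.

## IV. Inner Channel

Two estimators of $\mathbf s$ are considered in [1]. The symbol-by-symbol MAP (SBS-MAP) estimator is $\hat s_i=\arg\max_m\mathbb P(s_i=m\mid\mathbf y,\mathbf A)$.

The AMP estimator starts from $\boldsymbol\theta^0=0$, $\mathbf z^0=\mathbf y$ and iterates
$$\mathbf r^t=\mathbf A^\top\mathbf z^t+\boldsymbol\theta^t,\qquad \boldsymbol\theta^{t+1}=f_t(\mathbf r^t),\qquad \mathbf z^{t+1}=\mathbf y-\mathbf A\boldsymbol\theta^{t+1}+b_t\mathbf z^t,$$
where $b_t=\frac1n\sum_if_t'(r_i^t)$. The denoiser is the componentwise posterior mean
$$f_t(r)=\sqrt{\hat P}\,\frac{\sum_mm\,w_m}{\sum_mw_m},\qquad w_m=p_m\exp\Big(-\frac{(r-m\sqrt{\hat P})^2}{2\tau_t^2}\Big).\tag{6}$$
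Here $\tau_t^2=\|\mathbf z^t\|^2/n$, and $p_m$ is the $\mathrm{Binomial}(K_a,1/M)$ law, so that
$$\frac{p_{m+1}}{p_m}\le\frac{p_1}{p_0}=\frac{K_a}{M-1}.$$
The derivative $f_t'$ is $\hat P/\tau_t^2$ times the variance of $m$ under the weights $w_m$, so $f_t$ is increasing. After $T_{\max}$ iterations, $\hat{\mathbf s}$ is obtained by rounding $\boldsymbol\theta^{T_{\max}}/\sqrt{\hat P}$ to integers.

We call an estimate *accurate* if the supports of $\hat{\mathbf s}$ and $\mathbf s$ differ in $o_P(k)$ positions.

### A. The SBS-MAP estimator

**Theorem 1.** If $\rho<C_{\rm opt}$, the SBS-MAP estimate is accurate.

*Proof.* The SBS-MAP estimator minimizes the expected number of wrong positions. It therefore suffices to find one estimator for which this number is $o(k)$. We take the minimizer of $\|\mathbf y-\sqrt{\hat P}\mathbf A\mathbf s'\|$ over all $\mathbf s'\in\mathbb N_0^N$ with sum $k$.

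Condition on $\mathbf s$. Write a competitor as $\mathbf s'=\mathbf s-\mathbf v+\mathbf v'$, where $\mathbf v,\mathbf v'\in\mathbb N_0^N$ have disjoint supports and a common sum $d\le k$. Since $\mathbf v\le\mathbf s$, there are at most $2^k$ choices of $\mathbf v$.

The vector $\mathbf b=\mathbf z+\sqrt{\hat P}\mathbf A\mathbf v$ has i.i.d. Gaussian entries of variance at least $1+\gamma d/k$. Fix $\delta>0$. By (5) and $k=o(n)$, w.h.p.
$$\|\mathbf z\|^2\le(1+\delta)n\qquad\text{and}\qquad \|\mathbf b\|^2/n\ge e^{-\delta}(1+\gamma d/k)\ \text{ for all }\mathbf v.$$
On this event $\mathbf s'$ can win only if $\|\mathbf b-\sqrt{\hat P}\mathbf A\mathbf v'\|^2\le(1+\delta)n$.

The supports are disjoint, so $\mathbf A\mathbf v'$ is independent of $\mathbf b$. Let $\nu=\hat P\|\mathbf v'\|^2/n$. Given any $\mathbf b$ that obeys the lower bound above, Markov's inequality and (4) bound the probability of the last inequality by
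$$e^{(1+\delta)n/2}(1+\nu)^{-n/2}e^{-\|\mathbf b\|^2/(2(1+\nu))}\le e^{\delta n/2}\big(\|\mathbf b\|^2/n\big)^{-n/2}\le e^{\delta n-nC_{\rm opt}d/k}.$$
The first step is $\ln x\le x-1$ at $x=\|\mathbf b\|^2/(n(1+\nu))$. The second is $\ln(1+\gamma d/k)\ge(d/k)\ln(1+\gamma)$.

By (3), each $\mathbf v$ has at most $e^{n\rho d/k+o(n)}$ partners $\mathbf v'$. So a competitor with $d\ge\epsilon k$ wins with probability at most
$$o(1)+\exp\big(\delta n-\epsilon n(C_{\rm opt}-\rho)+o(n)\big).$$
This vanishes for $\delta<\epsilon(C_{\rm opt}-\rho)$. The winner has at most $2d\le2k$ wrong positions, and $\epsilon>0$ is arbitrary. ∎

### B. AMP below the threshold

**Theorem 2.** If $\rho<C_{\rm alg}$, the AMP estimate with $T_{\max}=1$ is accurate.

*Proof.* Let $\Pi$ be the projection onto $\boldsymbol\theta$. Given $\mathbf s$, the matrix $\mathbf A\Pi^\perp$ is independent of $\mathbf y$. Hence $\Pi^\perp\mathbf A^\top\mathbf y=\tau_0\Pi^\perp\mathbf g$ for a standard Gaussian $\mathbf g\in\mathbb R^N$ independent of $\mathbf s$, whose component along $\boldsymbol\theta$ we supply independently. Thus $\mathbf A^\top\mathbf y-\tau_0\mathbf g$ is a multiple of $\boldsymbol\theta$, with coefficient
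$$\big(\langle\mathbf A\boldsymbol\theta,\mathbf y\rangle-\tau_0\langle\boldsymbol\theta,\mathbf g\rangle\big)/\|\boldsymbol\theta\|^2 .$$
By the law of large numbers and (2),
$$\mathbf r^0=(1+o_P(1))\,\boldsymbol\theta+\tau_0\mathbf g,\qquad \tau_0=\sigma+o_P(1).\tag{7}$$

Put $\kappa=C_{\rm alg}/\rho>1$, so that $\hat P/(2\tau_0^2)=(\kappa+o_P(1))\lambda$. At $r=x\sqrt{\hat P}$ with $x$ fixed, the weights (6) satisfy
$$\frac{w_{m+1}}{w_m}\le\frac{w_1}{w_0}=\exp\big(\lambda[\kappa(2x-1)-1+o_P(1)]\big).$$
Let $x_*=(1+1/\kappa)/2$. For $x<x_*$ the mean of $m$ tends to zero. For $x>x_*$ it is at least $1-w_0/w_1$, which tends to one. Since $f_0$ is increasing, $\hat s_i\ne0$ exactly when $r_i^0$ passes a common threshold $(x_*+o_P(1))\sqrt{\hat P}$.

We have $\kappa^{-1/2}<x_*<1$. By (7), the following therefore holds w.h.p. for all $i$ at once.

- A position with $s_i=0$ passes only if $g_i>\sqrt{2\lambda}$. The expected number of such positions is at most $Ne^{-\lambda}/\sqrt\lambda=o(k)$.
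- A position with $s_i\ge1$ fails only if $g_i<-(1-x_*)\sqrt\lambda$. The expected number of such positions is also $o(k)$. ∎

**Remark 1.** One iteration is all that achievability requires. The Appendix shows that the estimate stays accurate for every larger $T_{\max}$, bounded or not.

### C. AMP above the threshold

Consider any deterministic decoder that sees $\mathbf y$ and then works in $T$ rounds. In round $t$ it chooses $\mathbf u_t\in\mathbb R^n$ and $\mathbf v_t\in\mathbb R^N$ as measurable functions of what it has seen, and it receives
$$\mathbf A^\top\mathbf u_t,\qquad \mathbf A\mathbf v_t,\qquad \mathbf A^\top(\mathbf A\mathbf v_t).$$
The first round uses $\mathbf u_1=\mathbf y$ and $\mathbf v_1=0$. The *record* $\mathcal R_t$ consists of $\mathbf y$ and the answers of the first $t$ rounds. Everything that AMP computes is a function of such a record with $T=2T_{\max}$.

**Theorem 3.** If $T=o(\sqrt k)$, then $I(\mathbf s;\mathcal R_T)\le nC_{\rm alg}+o(n)$ for every value of $\rho$.

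We first compute the likelihood of a record. Let
$$V_t=\operatorname{span}\{\mathbf v_j:j\le t\},\qquad U_t=\operatorname{span}\{\mathbf u_j,\mathbf A\mathbf v_j:j\le t\}.$$
For $\mathbf x\in\mathbb R^N$, let $P_{\mathbf x}$ be the law under which $\mathbf y=\mathbf A\mathbf x+\mathbf z$. Let $Q$ be the law under which $\mathbf y\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of $\mathbf A$.

**Lemma 1.** Write $U=U_t$, $V=V_t$, $d=n-\dim U$ and $\nu(\mathbf x)=\|\Pi_V^\perp\mathbf x\|^2/n$. The density of $\mathcal R_t$ under $P_{\mathbf x}$, relative to its law under $Q$, is
$$\Lambda(\mathbf x)=\sigma^n(1+\nu(\mathbf x))^{-d/2}\exp\Big(\frac{\|\mathbf y\|^2}{2\sigma^2}-\frac{\|\Pi_U(\mathbf y-\mathbf A\mathbf x)\|^2}{2}\Big).\tag{8}$$

*Proof.* The density is the $Q$-conditional expectation, given $\mathcal R_t$, of
$$\frac{dP_{\mathbf x}}{dQ}=\sigma^n\exp\Big(\frac{\|\mathbf y\|^2}{2\sigma^2}-\frac{\|\mathbf y-\mathbf A\mathbf x\|^2}{2}\Big).$$
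Each product reveals an orthogonal projection of $\mathbf A$ that is chosen from the past, and orthogonal components of an isotropic Gaussian are independent. By induction over the products, the record determines $\Pi_U\mathbf A$ and $\mathbf A\Pi_V$, while under $Q$ the rest $\Pi_U^\perp\mathbf A\Pi_V^\perp$ is conditionally distributed as it would be for a fresh copy of $\mathbf A$.

Since $\mathbf y\in U$ and $\mathbf AV\subset U$, we have $\Pi_U^\perp(\mathbf y-\mathbf A\mathbf x)=-\Pi_U^\perp\mathbf A\Pi_V^\perp\mathbf x$. Conditionally, this is a centered isotropic Gaussian vector in $U^\perp$ with variance $\nu(\mathbf x)$ per coordinate. Now apply (4) with $\mathbf b=0$. ∎

The next lemma says that above the threshold the decoder never finds a direction correlated with the signal. The reason is that locating a symbol takes $\lambda$ nats, while (8) offers only about $\hat P/(2\sigma^2)\approx\lambda C_{\rm alg}/\rho$ nats per symbol until such a direction has been found.

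**Lemma 2.** If $\rho>C_{\rm alg}$ and $T=o(\sqrt k)$, then $\|\Pi_{V_T}\mathbf s\|^2=o_P(k)$.

*Proof.* Fix any $\epsilon\in(0,1)$ small enough that
$$\frac{\gamma\beta}{2\rho}<\frac1{1+\epsilon},\qquad\text{where }\ \beta=\epsilon+\frac1{1+(1-\epsilon)\gamma}.\tag{9}$$
This is possible because the left side tends to $C_{\rm alg}/\rho<1$ as $\epsilon\to0$.

By (2) and (5), w.h.p. $\sum_{s_i\ge2}s_i^2\le k/\lambda$ and the columns on the support of $\mathbf s$ form a matrix of operator norm at most $2$. Let $\mathcal B_t$ be the event that these two bounds hold and
$$\|\Pi_{V_t}\mathbf s\|^2\le\epsilon k<\|\Pi_{V_{t+1}}\mathbf s\|^2 .$$
Since $V_1=\{0\}$, it suffices to show that $\sum_{t<T}\mathbb P(\mathcal B_t)\to0$. Fix $t$ and use the notation of Lemma 1.

*Step 1: on $\mathcal B_t$, the record locates many symbols.* The space $V_{t+1}$ is determined by $\mathcal R_t$. Its unit sphere has a $\frac12$-net of at most $5^T$ points. For each net point $\mathbf v$, form a *candidate set* $\mathcal H$ by taking in every section the $\lceil\lambda K_a\rceil$ positions with the largest $|v_i|$.

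At the other positions of section $l$ we have $|v_i|\le\|\mathbf v^l\|/\sqrt{\lambda K_a}$, where $\mathbf v^l$ is that section of $\mathbf v$. Each section holds $K_a$ symbols, so Cauchy–Schwarz gives
$$\langle\mathbf v,\mathbf s\rangle\le\|\mathbf s_{\mathcal H}\|+\sqrt{k/\lambda}.$$
On $\mathcal B_t$ some net point has $\langle\mathbf v,\mathbf s\rangle\ge\frac12\sqrt{\epsilon k}$. Its candidate set satisfies $\|\mathbf s_{\mathcal H}\|^2\ge(\epsilon/4-o(1))k$.

The operator norm bound gives $\sum_{s_i\ge1}\|\Pi_U\mathbf a_i\|^2\le4\dim U\le8T$. At most $8T^2/\epsilon=o(k)$ of these terms exceed $\epsilon/T$. So on $\mathcal B_t$ at least $\epsilon k/5$ symbols are *good*, meaning that their positions satisfy
$$i\in\mathcal H,\qquad s_i=1,\qquad \|\Pi_U\mathbf a_i\|^2\le\epsilon/T .$$

Now draw a uniformly random set $\mathcal D$ of $T$ of the $k$ symbols, independently of everything else. Let $\mathbf h$ be their contribution to $\boldsymbol\theta$, and put
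$$q=\|\Pi_U\mathbf A\mathbf h\|^2+\frac{\|\mathbf h\|^2}{1+\nu(\boldsymbol\theta)} .$$
Let $\mathcal E$ be the event that all symbols of $\mathcal D$ lie in one candidate set and $q\le\beta T\hat P$.

Suppose that $\mathcal B_t$ holds and all symbols of $\mathcal D$ are good. Then $\|\Pi_U\mathbf A\mathbf h\|^2\le\epsilon T\hat P$ by the triangle inequality, $\|\mathbf h\|^2=T\hat P$, and $\nu(\boldsymbol\theta)\ge(1-\epsilon)\gamma$. So $\mathcal E$ holds. As $T=o(k)$, it follows that
$$\mathbb P(\mathcal E)\ge(\epsilon/6)^T\,\mathbb P(\mathcal B_t).\tag{10}$$

*Step 2: the event $\mathcal E$ is unlikely.* Fix the symbols and $\mathcal D$, so that $\mathcal E$ depends on $\mathcal R_t$ alone. In (8), bound $\ln(1+\nu)$ from above by its tangent at $\nu(\boldsymbol\theta)$ and use $d\le n$. For all real $x$ this gives
$$\ln\Lambda(\boldsymbol\theta+x\mathbf h)\ge\ln\Lambda(\boldsymbol\theta)+\xi x-qx^2/2,$$
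with $\xi$ independent of $x$. Average the cases $x=-1$ and $x=\epsilon$ with the weights that cancel $\xi$:
$$\Lambda(\boldsymbol\theta)\le e^{\epsilon q/2}\,\Lambda(\boldsymbol\theta-\mathbf h)^{\frac{\epsilon}{1+\epsilon}}\,\Lambda(\boldsymbol\theta+\epsilon\mathbf h)^{\frac1{1+\epsilon}}.$$
Integrate over $\mathcal E$ with respect to $Q$. Since $\Lambda(\boldsymbol\theta+\epsilon\mathbf h)$ is a probability density, Hölder's inequality yields
$$P_{\boldsymbol\theta}(\mathcal E)\le e^{\epsilon\beta T\hat P/2}\,P_{\boldsymbol\theta-\mathbf h}(\mathcal E)^{\frac{\epsilon}{1+\epsilon}}.\tag{11}$$

Under $P_{\boldsymbol\theta-\mathbf h}$ the symbols of $\mathcal D$ are not transmitted, so the candidate sets are independent of their positions. The average of $P_{\boldsymbol\theta-\mathbf h}(\mathcal E)$ over these positions is therefore at most
$$5^T\big(\lceil\lambda K_a\rceil/M\big)^T=e^{-T\lambda(1-o(1))}.$$
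Average (11) using Jensen's inequality, and combine with (10):
$$\mathbb P(\mathcal B_t)\le\exp\Big(\epsilon T\lambda\Big[\frac{\gamma\beta}{2\rho}-\frac1{1+\epsilon}+o(1)\Big]\Big).$$
By (9) this is at most $e^{-cT\lambda}$ for some $c>0$, uniformly in $t$. Finally, $Te^{-cT\lambda}\to0$. ∎

*Proof of Theorem 3.* If $\rho\le C_{\rm alg}$, then (3) gives $I(\mathbf s;\mathcal R_T)\le H(\mathbf s)\le k\lambda+2k\le nC_{\rm alg}+o(n)$.

Let $\rho>C_{\rm alg}$. Mutual information is at most the average divergence from any fixed reference law. Lemma 1 with $t=T$ therefore gives
$$2I(\mathbf s;\mathcal R_T)\le2\,\mathbb E\ln\Lambda(\boldsymbol\theta)=\mathbb E\big[n\ln\sigma^2-d\ln(1+\nu(\boldsymbol\theta))\big]+\frac{\mathbb E\|\mathbf y\|^2}{\sigma^2}-\mathbb E\|\Pi_U\mathbf z\|^2 .$$
We have $d\ge n-2T$ and, by Lemma 2, $\nu(\boldsymbol\theta)\ge\gamma-o_P(1)$. By Fatou's lemma the first term is at most $o(n)$. The second term is $n+o(n)$ by (2).

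For the third term, expand $\|\Pi_U\mathbf z-\mathbf y/\sigma^2\|^2\ge0$ and use $\mathbf y\in U$:
$$\mathbb E\|\Pi_U\mathbf z\|^2\ge\frac{2\,\mathbb E\langle\mathbf z,\mathbf y\rangle}{\sigma^2}-\frac{\mathbb E\|\mathbf y\|^2}{\sigma^4}=\frac n{\sigma^2}-o(n).$$
The total is at most $n(1-\sigma^{-2})+o(n)=2nC_{\rm alg}+o(n)$. ∎

## V. Outer Channel

**Theorem 4.** Draw all indices of all outer codewords independently and uniformly. If $R_{\rm out}<1-1/\alpha$ and the inner estimate is accurate, there is an outer decoder with $P_e\to0$.

*Proof.* Choose $\delta>0$ with $R_{\rm out}<(1-\delta)(1-1/\alpha)$. Let $\mathcal S$ be the support of $\hat{\mathbf s}$, and let $\mathcal S_l$ be its part in section $l$. The decoder accepts each message that has at least $(1-\delta)L$ of its indices in $\mathcal S$. If necessary, it truncates the list to $K_a$ entries.

By accuracy and (2), only $o_P(k)$ transmitted symbols lie outside $\mathcal S$. A rejected user accounts for more than $\delta L$ of them, so $o_P(K_a)$ users are rejected.

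Also, w.h.p. $|\mathcal S|\le2k$. The codeword of an unsent message is independent of $\mathcal S$. Given such an $\mathcal S$, the number $Z$ of its indices in $\mathcal S$ satisfies
$$\mathbb E\,e^{\lambda Z}\le\prod_l\big(1+|\mathcal S_l|/K_a\big)\le e^{2L}.$$
So the expected number of accepted unsent messages is at most
$$2^Be^{2L-(1-\delta)L\lambda}=2^{LJ[R_{\rm out}-(1-\delta)(1-1/\alpha)+o(1)]}.\tag{12}$$
This tends to zero. Hence the fraction of users missing from the list tends to zero in probability, and so in mean. ∎

**Theorem 5.** Let $O$ be any function of $(\mathbf y,\mathbf A)$. If the list is computed from $O$ and the outer code $\mathcal C$, then
$$(1-P_e-o(1))\,nS\ln2\le I(\mathbf s;O).$$

*Proof.* The tuple $\mathbf W$ of distinct messages has entropy at least $K_a\ln(2^B-K_a)$. Fano's inequality for lists gives
$$H(W_j\mid\mathcal L)\le\ln(2K_a)+\mathbb P(W_j\notin\mathcal L)\,B\ln2 .$$
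Sum over $j$ and use $\ln K_a=o(B)$ and $K_aB=nS$. This shows that the left side of the claim is at most $I(\mathbf W;\mathcal L)$. Since $\mathcal C$ is independent of $\mathbf W$, and $(\mathbf W,\mathcal C)\to\mathbf s\to O$ is a Markov chain,
$$I(\mathbf W;\mathcal L)\le I(\mathbf W;O\mid\mathcal C)\le I(\mathbf W,\mathcal C;O)\le I(\mathbf s;O).\qquad∎$$

## VI. Analysis of the Concatenated Scheme

We can now prove the main theorem of [1] without its decoupling hypothesis.

**Corollary 1.** Let $n,L,J,K_a\to\infty$ with $S$ and $E_b/N_0$ fixed and $J=\alpha\log_2K_a$ for any $\alpha>1$.

1. With the SBS-MAP inner decoder, there is an outer code with $P_e\to0$ if
$$S<\tfrac12\log_2(1+K_a\mathsf{SNR}).\tag{13}$$
2. With the AMP inner decoder, there is an outer code with $P_e\to0$ if
$$S<\tfrac12\big(\log_2e-(E_b/N_0)^{-1}\big).\tag{14}$$

If either inequality is strictly reversed, then $\liminf P_e>0$ for the corresponding inner decoder. This holds for every outer rate, every outer ensemble as in Section III and every outer decoder. For AMP it holds for every $T_{\max}=o(\sqrt{K_aL})$, and in particular for every fixed $T_{\max}$.

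*Proof.* Since $\gamma=2SE_b/N_0$, conditions (13) and (14) say that $S\ln2<C$, with $C=C_{\rm opt}$ and $C=C_{\rm alg}$ respectively.

Suppose that $S\ln2<C$. By (1), an outer rate slightly below $1-1/\alpha$ gives $\rho<C$. The inner estimate is then accurate by Theorem 1 or Theorem 2, and Theorem 4 gives $P_e\to0$ on average over the outer code. Some outer code does at least as well as the average.

Suppose that $S\ln2>C$. For the SBS-MAP decoder take $O=(\mathbf y,\mathbf A)$. The Gaussian maximum-entropy bound and (2) give
$$I(\mathbf s;O)=I(\mathbf s;\mathbf y\mid\mathbf A)\le h(\mathbf y)-h(\mathbf z)\le nC_{\rm opt}+o(n).$$
For AMP take $O=\mathcal R_{2T_{\max}}$ and apply Theorem 3. In both cases Theorem 5 yields $\liminf P_e\ge1-C/(S\ln2)>0$. ∎

**Remark 2 (order of limits).** The analysis in [1] sends $L\to\infty$ first, then runs AMP to its fixed point, and sends $J\to\infty$ last. This case is included. A failure in that iterated limit would give a failure along a diagonal sequence with $L\ge T_{\max}^2$. Corollary 1 and Remark 1 apply to every such sequence.

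**Remark 3 (equality).** The statement in [1] reads "if and only if". This has to be understood as locating the thresholds, because $P_e\to0$ can occur at $S\ln2=C$.

To see this, fix $L\ge2/(\alpha-1)$ and take $B\ln2=L\lambda+\frac12\ln K_a$. Then $K_a^22^{-B}\to0$ and $\rho<S\ln2=C$. The proofs of Theorems 1 and 2 do not use $L\to\infty$, so the inner estimate is accurate. The decoder of Theorem 4 with $\delta=0$ rejects $o_P(K_a)$ users. By the left side of (12), it accepts on average at most $e^{2L}\sqrt{K_a}$ unsent messages when $|\mathcal S|\le 2k$, so truncation loses only $o_P(K_a)$ further users. Hence $P_e\to0$ for each such $L$, and also when $L\to\infty$ slowly enough. We make no other claim at equality.

## VII. Summary and Outlook

Locating a symbol of the inner code takes $\lambda$ nats. The channel supplies $C_{\rm opt}$ nats per use, and least squares can exploit all of them. The matched filter supplies $C_{\rm alg}$ nats per use, and $o(\sqrt{K_aL})$ further matrix-vector products cannot raise this limit. An outer code of rate close to $1-1/\alpha$ turns the located symbols into messages at no further cost.

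Theorem 3 does not depend on the denoiser, so it also covers AMP with the section-wise posterior mean discussed in [1]. It does not cover non-uniform power allocation, or decoders that feed the outer code back into the iteration.

## Appendix: Further AMP Iterations

We prove the claim of Remark 1. Let $\rho<C_{\rm alg}$. For $\mathbf r\in\mathbb R^N$ and $\tau>0$, let $\langle\cdot\rangle_i$ denote the mean over $m$ under the weights (6) at $(r_i,\tau)$. Write $d=m-s_i$ and
$$D(\mathbf r,\tau)=\sum_i\langle d^2\rangle_i .$$
Rounding makes at most $4D$ errors. So it suffices to show, for each small $\epsilon>0$, that w.h.p. $D(\mathbf r^t,\tau_t)\le\epsilon k$ for all $t$ simultaneously. The constants in $O(\cdot)$ below do not depend on $\epsilon$ or $t$.

Let $\ell=\lceil\epsilon k\rceil$ and define
$$\|\mathbf e\|_*=\max_{|\mathcal I|=\ell}\|\mathbf e_{\mathcal I}\|,\qquad \|\mathbf v\|_\circ=\|\mathbf v\|+\|\mathbf v\|_1/\sqrt{\epsilon k}.$$
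Sort the entries of $\mathbf v$ by decreasing magnitude and cut them into blocks of size $\ell$. The norm of each block after the first is at most $\ell^{-1/2}$ times the $\ell_1$-norm of its predecessor. So the block norms sum to at most $\|\mathbf v\|_\circ$, and $\langle\mathbf e,\mathbf v\rangle\le\|\mathbf e\|_*\|\mathbf v\|_\circ$.

By (3) there are at most $e^{(2\epsilon\rho+o(1))n}$ sets of $2\ell$ columns. By (5) with $x=3\sqrt{\epsilon\rho}$, w.h.p. all of them have singular values $1+O(\sqrt\epsilon)$. Summing over blocks gives, for all $\mathbf u$ and $\mathbf v$,
$$\|\mathbf A^\top\mathbf u\|_*\le2\|\mathbf u\|,\qquad\|\mathbf A\mathbf v\|\le2\|\mathbf v\|_\circ,\qquad\|(\mathbf I-\mathbf A^\top\mathbf A)\mathbf v\|_*=O(\sqrt\epsilon)\|\mathbf v\|_\circ.\tag{15}$$
The same union bound shows that a standard Gaussian $\mathbf g\in\mathbb R^N$ has $\|\mathbf g\|_*=O(\sqrt{\epsilon n})$ w.h.p.

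**Lemma 3.** Let $\omega\in\{1,\sigma\}$, let $\mathbf g$ be standard Gaussian and independent of $\mathbf s$, and let $c>0$. For every small enough $\epsilon$, w.h.p. all pairs $(\mathbf r,\tau)$ with
$$\|\mathbf r-\boldsymbol\theta-\omega\mathbf g\|_*\le c\,\epsilon\sqrt n,\qquad|\tau-\omega|\le c\sqrt\epsilon\tag{16}$$
satisfy $D(\mathbf r,\tau)\le\epsilon k$.

*Proof.* Put $\mu=\hat P/(2\omega^2)$ and $\kappa=\lim\mu/\lambda>1$. Fix $a_0\in(1/\kappa,1)$, so that $a_0+a_0(1-a_0)\kappa>1$. Then fix $\delta>0$ with
$$a_0+a_0(1-2\delta-a_0)\kappa>1,\qquad(1-3\delta)\kappa>1 .$$
Define
$$F_i=\ln\sum_m\frac{p_m}{p_{s_i}}\exp\big(\sqrt{2\mu}\,g_id-(1-2\delta)\mu d^2\big)\ge0 .$$
For $a\in(0,1)$, subadditivity of $x\mapsto x^a$ and Jensen's inequality give
$$\mathbb E[F_i\mid\mathbf s]\le\frac1a\ln\sum_m\Big(\frac{p_m}{p_{s_i}}\Big)^ae^{-a(1-2\delta-a)\mu d^2}.$$

- If $s_i=0$, take $a=a_0$ and use $p_m/p_0\le(2e^{-\lambda})^m$. The bound is $O(e^{-\lambda})$.
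- If $s_i=1$, take $a=\delta$ and use $p_m/p_1\le e^\lambda$. The bound is $o(1)$.
- If $s_i\ge2$, take $a=\delta$ and use $p_m/p_{s_i}\le M^{s_i}$. The bound is $O(s_i\lambda)$.

With (2), this shows that $\sum_iF_i=o_P(k\mu)$.

Now let $(\mathbf r,\tau)$ satisfy (16), and put $\mathbf e=(\mathbf r-\boldsymbol\theta)/\tau^2-\mathbf g/\omega$. Then $\|\mathbf e\|_*=O(\epsilon\sqrt n)$ and
$$\frac{w_m}{w_{s_i}}=\frac{p_m}{p_{s_i}}\exp\Big(\sqrt{2\mu}\,g_id+\sqrt{\hat P}\,e_id-\frac{\hat P}{2\tau^2}d^2\Big).$$
For small $\epsilon$ we have $\hat P/(2\tau^2)\ge(1-\delta)\mu$. Jensen's inequality and $\sum_mw_m\ge w_{s_i}$ then give
$$\delta\mu\langle d^2\rangle_i-\sqrt{\hat P}\,e_i\langle d\rangle_i\le\ln\big\langle e^{\delta\mu d^2-\sqrt{\hat P}e_id}\big\rangle_i\le F_i .$$
Since $d$ is an integer,
$$\big\|(\langle d\rangle_i)_i\big\|_\circ\le\sqrt D+D/\sqrt{\epsilon k}.\tag{17}$$
Suppose that $D>\epsilon k$, so that (17) is at most $2D/\sqrt{\epsilon k}$. Summing over $i$ and using $n/k=\hat P/\gamma$, we get
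$$\delta\mu D\le O(\sqrt\epsilon)\,\mu D+\sum_iF_i .$$
For small $\epsilon$ this forces $\sum_iF_i\ge\delta\mu\epsilon k/2$. That event does not depend on $(\mathbf r,\tau)$ and has vanishing probability. ∎

We finish by induction on $t$. By (7), the pair $(\mathbf r^0,\tau_0)$ satisfies (16) with $\omega=\sigma$ w.h.p. Suppose that $D(\mathbf r^t,\tau_t)\le\epsilon k$ and $\tau_t\ge\frac12$, and let $\boldsymbol\Delta=\boldsymbol\theta^{t+1}-\boldsymbol\theta$. By (17) and the variance formula for $f_t'$,
$$\|\boldsymbol\Delta\|_\circ\le2\sqrt{\gamma\epsilon n},\qquad\|b_t\mathbf z^t\|\le2\gamma\epsilon\sqrt n .$$
The iteration reads
$$\mathbf z^{t+1}=\mathbf z-\mathbf A\boldsymbol\Delta+b_t\mathbf z^t,\qquad \mathbf r^{t+1}=\boldsymbol\theta+\mathbf A^\top\mathbf z+(\mathbf I-\mathbf A^\top\mathbf A)\boldsymbol\Delta+\mathbf A^\top(b_t\mathbf z^t).$$
Here $\mathbf A^\top\mathbf z=(1+o_P(1))\mathbf g'$, where $\mathbf g'=\sqrt n\,\mathbf A^\top\mathbf z/\|\mathbf z\|$ is standard Gaussian and independent of $\mathbf s$. By (15), the pair $(\mathbf r^{t+1},\tau_{t+1})$ satisfies (16) with $\omega=1$, $\mathbf g=\mathbf g'$ and a constant $c$ that depends only on $\gamma$ and $\rho$. Thus $\tau_{t+1}\ge\frac12$, and Lemma 3 gives $D(\mathbf r^{t+1},\tau_{t+1})\le\epsilon k$. None of the high-probability events used depends on $t$, so the bound holds for all $t$ at once. ∎
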